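\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\textbf{A Short Proof of the Ravnest Convergence Bound,\\ with Necessary Corrections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models too large for one device can be trained by clusters of small devices that update blocks of parameters asynchronously and average their models from time to time. Menon, Menon and Ahirwar state a nonconvex convergence bound for such a method, Ravnest. This paper gives a short, self-contained analysis consisting of one descent inequality and one distance estimate. The bound as printed is false, as three counterexamples show, so we prove a corrected bound for the same algorithm under the same assumptions. For one cluster it implies the printed theorem without change. For $C$ clusters of equal size and a communication period of at least $C$, it gives the printed inequality, with its constants, once the constraint $A_3\le 1$ is replaced by $C^2A_3\le1$. The factor $C^2$ is optimal up to an absolute constant. Unequal clusters and shorter periods are also covered.
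\end{abstract}

\section{Introduction}

Training a large model on modest hardware calls for splitting both the data and the model. Ravnest \cite{ravnest} gives a copy of the model to each of $C$ clusters and divides each copy among the peers of its cluster. Peers update their blocks without waiting for one another, and the copies are averaged periodically.

A gradient is therefore evaluated at a point that differs from the current average in two ways: it is old, and it belongs to a single cluster. The analysis in \cite{ravnest} follows these two errors separately, through seven auxiliary terms and two lemmas. One lemma bounds the local gradients by the disagreement between clusters. The other bounds the disagreement in terms of itself and solves the resulting inequality.

This paper shows that neither step is needed. The inner product in the descent inequality can be expanded in two ways. Taking the better expansion gives a negative term, the excess of the mean squared local gradient over twice the heterogeneity bound. This one term absorbs the gradient-dependent part of both errors.

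The main theorem of \cite{ravnest} cannot be proved exactly as printed, because it is false. What we prove is a corrected statement, and each correction is matched by a counterexample. Our contributions are the following:
\begin{itemize}
\item A convergence bound for all cluster sizes and communication periods (Theorem \ref{thm}). The whole proof is in Appendices \ref{app:thm} and \ref{app:lem}, and it quotes no other convergence result.
\item The rate $O(1/\sqrt K)$ after $K$ updates, for staleness up to order $K^{1/4}$, when the clusters have equal sizes or share one loss (Corollary \ref{cor}).
\item Three independent counterexamples to the printed theorem (Section \ref{sec:ex}).
\end{itemize}

\section{Related Works}

\subsection{Asynchronous and Local Stochastic Gradient Descent}

The closest work is \cite{ravnest}, and we know of no other proof or correction of its theorem. Its argument is of the kind developed by Lian et al.\ \cite{lian15,lian18}, from which we also take descent along the averaged model and the summation over delay windows. Viewing a stale point as a perturbed iterate is due to Mania et al.\ \cite{mania}. Expanding a local model from the last averaging step, and separating noise from mean motion, is standard for local SGD \cite{stich,koloskova,moshpit}. Both expansions of the inner product are standard too. The simplification here comes from taking their minimum.

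Several analyses treat neighbouring models. Even, Koloskova and Massouli\'e \cite{even} use virtual iterates to obtain rates for delayed local updates on graphs, without block sampling. Tyurin and Sivtsov \cite{birch} give a compact proof that measures staleness and drift by a single distance, as we do. They assume that all workers share one loss and that local and global steps have the same size. Ilin and Richt\'arik \cite{ilin} analyse stale block updates in a single pipeline, assuming bounded gradients. None of these results contains the bound studied here.

\subsection{Sources of Bias}

Wang et al.\ \cite{wang} showed that clients working at unequal rates optimize a reweighted objective, and Mahran, Maranjyan and Richt\'arik \cite{mahran} study this effect for asynchronous SGD. Section \ref{ex:size} is an instance of it, and our estimate of this bias is the chi-square estimate of \cite{wang}. Section \ref{ex:a3} adapts the piecewise quadratic losses used for lower bounds on local SGD by Woodworth et al.\ \cite{woodworth} and by Glasgow, Yuan and Ma \cite{glasgow}.

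\section{Proposed Analysis}

The objective is $f=\frac1C\sum_{i=1}^C f_i$ on $\mathbb R^d$, with a minimizer $x^*$. Cluster $i$ has loss $f_i$ and partitions the coordinates into $N_i$ blocks, one for each peer. We write $S_{i,p}$ for the orthogonal projection onto its block $p$, and $N_m=\min_i N_i$.

\subsection{Ravnest Algorithm}

We study Algorithm 2 of \cite{ravnest}, with learning rate $\eta>0$ and communication period $\kappa\ge1$. Every copy starts at $x_i^0=x^0$. Step $t=0,1,\dots$ draws a uniform cluster $i_t$, a uniform block $p_t$ of that cluster, and a batch $b_t$ from its data. Cluster $i_t$ then subtracts $\eta u_t$ from its copy, where
\[
u_t=S_{i_t,p_t}\nabla F(x_{i_t}^{t-\tau_t},b_t).
\]
If $\kappa$ divides $t+1$, an all-reduce follows. The resulting copies are $x_i^{t+1}$. Their average $x^t=\frac1C\sum_i x_i^t$ obeys
\begin{equation}\label{eq:avg}
x^{t+1}=x^t-\frac{\eta}{C}\,u_t .
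\end{equation}
The all-reduce in \cite{ravnest} is exact, but the assumptions there leave room for error. We accordingly allow any averaging step that preserves the mean and satisfies Assumption 4 below.

\subsection{Theoretical Analysis}

The assumptions are those of \cite{ravnest}.
\begin{enumerate}
\item \textbf{Unbiased gradients.} For a batch $b$ of cluster $i$, $\E_b\nabla F(x,b)=\nabla f_i(x)$.
\item \textbf{Smoothness.} Every $\nabla f_i$ is $L$-Lipschitz.
\item \textbf{Bounded variance.} For all $x$ and $i$, $\E_b\|\nabla F(x,b)-\nabla f_i(x)\|^2\le\sigma^2$. For all $x$, $\frac1C\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le s^2$.
\item \textbf{Averaging error.} If $\kappa$ divides $q$, then $\frac1C\sum_i\E\|x_i^q-x^q\|^2\le\eta^2\Delta^2$.
\item \textbf{Bounded delays.} $0\le\tau_t\le\min\{t,T\}$.
\item \textbf{Independence.} The draw $(i_t,p_t,b_t)$ is independent of the history before step $t$.
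\end{enumerate}
As in the proof in \cite{ravnest}, the delays form an arbitrary fixed sequence, and one constant $\Delta$ (there written $\Delta_a$) serves for all rounds. Exact averaging has $\Delta=0$.

\subsubsection{Notations and Definitions Used}

Put $\gamma=\eta/C$, $h=\kappa-1$, and
\[
G=\frac1K\sum_{t=0}^{K-1}\E\|\nabla f(x^t)\|^2,\qquad D=f(x^0)-f(x^*),\qquad B=\Delta^2+\frac{8es^2h^2+e\sigma^2h}{CN_m},
\]
where $e$ is Euler's number. In this notation the constants of \cite{ravnest} are
\begin{align*}
A_1&=1-\frac{24e\gamma^2L^2h^2}{N_m},\qquad\qquad A_3=\frac{\gamma L^2(1+12\gamma L)}{A_1N_m}\,B,\\
A_2&=\frac{\gamma}{N_m}\left[\gamma L-\frac12+\frac{2\gamma^2L^2T^2}{N_m}+\frac{4e\gamma^2L^2h^2}{A_1N_m}\left(1+6\gamma L+\frac{12\gamma^2L^2T^2}{N_m}\right)\right].
\end{align*}
Theorem 1 of \cite{ravnest} asserts that the constraints
\begin{equation}\label{eq:con}
A_1>0,\qquad A_2\le0,\qquad \frac{2\eta LT^2}{CN_m}\le1,
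\end{equation}
together with $A_3\le1$, imply
\begin{equation}\label{eq:printed}
G\le\frac{2CN_m}{\eta K}D+\frac{2\eta}{C}\left(2N_m+L(\sigma^2+8s^2)\right).
\end{equation}
We need one more constant. Let $N$ be the harmonic mean of $N_1,\dots,N_C$, and let $\rho=N/N_m\ge1$. Then $\rho=1$ exactly when the clusters have equal sizes.

\begin{theorem}\label{thm}
Suppose that Assumptions 1--6 and the constraints \eqref{eq:con} hold. If $1<\kappa<C$, suppose also that
\begin{equation}\label{eq:short}
16\eta^2L^2(\kappa-1+T)\le CN_m .
\end{equation}
Then, for every $K\ge1$,
\begin{equation}\label{eq:main}
G\le\frac{2\rho CN_m}{\eta K}D+\frac{2\eta}{C}\left(2\rho N_m\,C^2A_3+L(\sigma^2+2s^2)\right)+2(\rho-1)s^2 .
\end{equation}
In particular, \eqref{eq:printed} holds if the clusters have equal sizes and $C^2A_3\le1$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions 1--6, let $M=2N_m+L(\sigma^2+8s^2)$ and $\eta=C\sqrt{N_m/(KM)}$. If
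\[
K\ge\frac{L^2}{M}\max\left\{144N_m,\ \frac{4T^4}{N_m},\ 48eh^2,\ 16C(h+T),\ \frac{16L^2C^4B^2}{N_m}\right\},
\]
then
\[
G\le2\rho(D+1)\sqrt{\frac{N_mM}{K}}+2(\rho-1)s^2 .
\]
\end{corollary}

For $C=1$, Theorem \ref{thm} gives the printed theorem under exactly its own hypotheses, with $8s^2$ improved to $2s^2$. It does the same for equal clusters with exact averaging and $\kappa=1$, where $A_3=0$.

The corollary uses the learning rate of \cite{ravnest}. When $\rho=1$ or $s=0$, it gives the rate $O(1/\sqrt K)$ and allows staleness of order $K^{1/4}$, as claimed there. The factor $D+1$ is printed as $D$ in \cite{ravnest}, but substitution into \eqref{eq:printed} also gives $D+1$.

\section{Counterexamples}\label{sec:ex}

Each example below uses exact averaging, has $L=1$ and $T=0$, satisfies Assumptions 1--6, \eqref{eq:con} and $A_3\le1$, and violates \eqref{eq:printed}. The last two have $d=1$, all $N_i=1$, and $\gamma\le\gamma h\le1/20$. These values give $A_1>0.8$ and $A_2<0$.

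The examples reflect three steps of the argument in \cite{ravnest}. Before its equation (19), $1/N_i$ is replaced by $1/N_m$ inside an inner product of unknown sign. Its Lemma 2 moves the local copies with step $\eta/C$ instead of $\eta$. Finally, in the last line of its main proof, $A_3\le1$ yields the term $4\eta N_m$ rather than $4\eta N_m/C$.

\subsection{Clusters of Unequal Size}\label{ex:size}

Let $d=C=2$, $(N_1,N_2)=(1,2)$, $\kappa=1$ and $\sigma=0$. Take $f_1(x)=\frac12\|x-y\|^2$ and $f_2(x)=\frac12\|x+y\|^2$ with $\|y\|=s>0$. Then $\nabla f(x)=x$, $A_3=0$, and \eqref{eq:con} holds for $\eta\le1$. The conditional mean of $u_t$ is
\[
\tfrac12(x^t-y)+\tfrac14(x^t+y)=\tfrac34(x^t-y/3).
\]
Starting from $x^0=y/3$, we have $\E x^t=y/3$ for all $t$, so $G\ge s^2/9$. With $\eta=K^{-1/2}$, the right side of \eqref{eq:printed} tends to zero. A nonvanishing term such as the last one in \eqref{eq:main} is therefore unavoidable.

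The factor $\rho$ in the first term is also needed, up to a factor of two. Take any cluster sizes, $f_i(x)=\frac12\|x\|^2$, $\kappa=1$, $\sigma=0$ and $\gamma\le\frac12$. Each step multiplies $\E\|x^t\|^2$ by $1-\gamma(2-\gamma)/N$, so $\lim_{K\to\infty}KG\ge\rho CN_mD/\eta$. If $\rho>2$, choosing $K$ large and then $\|x^0\|$ large contradicts \eqref{eq:printed}.

\subsection{The Constraint on $A_3$}\label{ex:a3}

Let $K=\kappa=C\ge4$, $\eta=1/20$ and $x^0=0$. All clusters have the loss $f$ with $f'(x)=\max\{x,x/2\}$, and the gradient noise is $\pm\sigma$ with equal probabilities. Then $D=s=0$ and $A_3\le\sigma^2/C$.

No averaging affects $x^0,\dots,x^{K-1}$. Let $z_n$ be the copy of a cluster after $n$ of its own updates. We have $z_1=\pm\eta\sigma$, so $\E z_2=-\eta^2\sigma/4$. Since $f'(x)\ge x$, we also have $\E z_{n+1}\le(1-\eta)\E z_n$, and hence $\E z_n\le0$ for every $n$.

For $C/2\le t<C$, a given cluster has made exactly two updates by time $t$ with probability
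\[
\binom t2C^{-2}(1-1/C)^{t-2}\ge\frac1{16e}.
\]
The number of updates is independent of the noise, so $\E x^t\le-\eta^2\sigma/(64e)$. These times make up at least a third of $\{0,\dots,K-1\}$, and $|f'(x)|\ge|x|/2$. Therefore
\[
G\ge c\sigma^2,\qquad\text{with the absolute constant } c=\frac13\left(\frac{1}{400\cdot128e}\right)^2 .
\]
Choose $C\ge1/c$ and $\sigma^2=1/(cC)$. Then $G\ge1/C$, whereas the right side of \eqref{eq:printed} is $(2+\sigma^2)/(10C)\le0.3/C$. Yet $A_3\le1/(cC^2)\le1$. So even $C^2A_3\le1/c$ does not imply \eqref{eq:printed}, and the condition $C^2A_3\le1$ is optimal up to an absolute constant.

\subsection{Short Communication Periods}

Let $\kappa=2$, $K=3$, $\eta=C/20$, $x^0=1$, $\sigma=0$ and $f_i(x)=x^2/2$. Then $A_3=0$, and the right side of \eqref{eq:printed} is less than $7$. With probability $1/C$, the first two steps choose the same cluster. The average is then
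\[
1+\frac{(1-\eta)^2-1}{C}=0.9+\frac{C}{400}.
\]
Hence $G\ge C/(3\cdot400^2)$, which is unbounded in $C$. Some further constraint is thus needed when $1<\kappa<C$. We do not claim that \eqref{eq:short} is the weakest one.

\section{Conclusion}

The convergence of Ravnest follows from one descent inequality and one direct estimate of the distance between stale local copies and the current average. The printed theorem holds for a single cluster. With several clusters, its learning-rate constraints must be tightened, and unequal sizes combined with heterogeneous data can leave a bias that a smaller learning rate does not remove. For equal sizes or a shared loss, the rate $O(1/\sqrt K)$ stands.

\appendix
\section*{APPENDIX}

\section{Proof for Theorem \ref{thm}}\label{app:thm}

The weights $\pi_i=N/(CN_i)$ sum to one and are at most $\rho/C$. For equal clusters they are simply $1/C$. Put $g_i^t=\nabla f_i(x_i^{t-\tau_t})$, $\lambda=\gamma L$, $\nu=\sigma^2+2s^2$, and
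\[
R_t=\sum_i\pi_i\E\|x_i^{t-\tau_t}-x^t\|^2,\qquad
Z_t=\max\Big\{0,\ \sum_i\pi_i\E\|g_i^t\|^2-2s^2\Big\}.
\]
Let $R$ and $Z$ be their averages over $0\le t<K$. All second moments are finite, by induction on $t$.

Each block of cluster $i$ is drawn with probability $1/(CN_i)=\pi_i/N$. Writing $\E_t$ for expectation given the history before step $t$, we therefore have
\begin{equation}\label{eq:mom}
\E_t[\mathbf 1_{\{i_t=i\}}u_t]=\frac{\pi_i}{N}\,g_i^t,\qquad
\E\|u_t\|^2\le\frac1N\Big(\sigma^2+\sum_i\pi_i\E\|g_i^t\|^2\Big)\le\frac{\nu+Z_t}{N}.
\end{equation}

\paragraph{Descent.} Fix $t$, and let $w=\nabla f(x^t)$ and $v=\sum_i\pi_ig_i^t$. Smoothness, \eqref{eq:avg} and \eqref{eq:mom} give
\begin{equation}\label{eq:smooth}
2\E\langle w,v\rangle\le\frac{2N}{\gamma}\E\left[f(x^t)-f(x^{t+1})\right]+\lambda(\nu+Z_t).
\end{equation}
Write $g_i^t-w=\varepsilon_i+\zeta_i$ with $\zeta_i=\nabla f_i(x^t)-w$. Assumptions 2 and 3 give $\sum_i\pi_i\E\|\varepsilon_i\|^2\le L^2R_t$ and $\sum_i\pi_i\|\zeta_i\|^2\le\rho s^2$. Since $\sum_i\zeta_i=0$, Cauchy--Schwarz also gives
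\[
\Big\|\sum_i\pi_i\zeta_i\Big\|^2=\Big\|\sum_i\big(\pi_i-\tfrac1C\big)\zeta_i\Big\|^2\le\Big(C\sum_i\pi_i^2-1\Big)s^2\le(\rho-1)s^2 .
\]
Now bound one quantity in two ways, using $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ and, in the first line, Jensen's inequality:
\begin{align*}
\E\left[\|w\|^2-2\langle w,v\rangle\right]&\le\E\|v-w\|^2\le2L^2R_t+2(\rho-1)s^2,\\
\E\left[\|w\|^2-2\langle w,v\rangle\right]&=\sum_i\pi_i\E\left[\|g_i^t-w\|^2-\|g_i^t\|^2\right]\le2L^2R_t+2\rho s^2-\sum_i\pi_i\E\|g_i^t\|^2 .
\end{align*}
The smaller of the two bounds is $2L^2R_t+2(\rho-1)s^2-Z_t$. Adding \eqref{eq:smooth} and averaging over $t$, we obtain
\[
G\le\frac{2ND}{\gamma K}+2(\rho-1)s^2+\lambda\nu+2L^2R-(1-\lambda)Z .
\]
Insert the bound on $R$ from Lemma \ref{lem}, and note that the last constraint in \eqref{eq:con} gives $2\lambda^2T^2/N_m\le\lambda$. With $\ell$ as in the lemma, the result is
\begin{equation}\label{eq:last}
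G\le\frac{2ND}{\gamma K}+2(\rho-1)s^2+2\lambda\nu+4\rho\eta^2L^2B-(1-\theta)Z,
\end{equation}
where $\theta=\lambda+\frac{\lambda^2}{N_m}\left(2T^2+4(C+h)\ell\right)$.

\paragraph{Constants.} Since $0<A_1\le1$, the definition of $A_3$ and the constraint $A_2\le0$ give
\begin{equation}\label{eq:half}
\eta L^2B\le CN_mA_3,\qquad \lambda+\frac{\lambda^2}{N_m}\left(2T^2+4eh^2\right)\le\frac12 .
\end{equation}
By the first inequality, \eqref{eq:last} implies \eqref{eq:main} as soon as $\theta\le1$. We check this using the second.
\begin{itemize}
\item If $\kappa=1$, then $\ell=0$ and $\theta\le\frac12$.
\item If $1<\kappa<C$, then $C+h\le2C$, so $\theta\le\frac12+8\lambda^2C(h+T)/N_m\le1$ by \eqref{eq:short}.
\item Otherwise $C\le h+1\le2h$, so $4(C+h)\ell\le12h^2+12hT\le21h^2+4T^2$. Using $2\lambda^2T^2/N_m\le\lambda$ and $21<8e$, we get $\theta\le2\lambda+\frac{\lambda^2}{N_m}(4T^2+8eh^2)\le1$. \qed
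\end{itemize}

\section{Proof for Corollary \ref{cor}}

Here $\lambda^2=L^2N_m/(KM)$. The five lower bounds on $K$ say, in order, that
\[
\lambda\le\tfrac1{12},\quad 2\lambda T^2\le N_m,\quad 48e\lambda^2h^2\le N_m,\quad 16C\lambda^2(h+T)\le N_m,\quad 4\lambda LC^2B\le N_m .
\]
The second is the last constraint in \eqref{eq:con}, and the fourth is \eqref{eq:short}. The third gives $A_1\ge\frac12$. It follows that
\[
\frac{N_m}{\gamma}A_2\le2\lambda-\frac12+\frac{1+12\lambda}{6}\le0,\qquad C^2A_3\le\frac{4\lambda LC^2B}{N_m}\le1 .
\]
Theorem \ref{thm} now gives $G\le2\rho N_mD/(\gamma K)+2\rho\gamma M+2(\rho-1)s^2$. Substituting $\gamma=\sqrt{N_m/(KM)}$ finishes the proof. \qed

\section{Proof for the Supporting Lemma}\label{app:lem}

\begin{lemma}\label{lem}
Let $\ell=0$ if $\kappa=1$, and $\ell=h+T$ otherwise. Under Assumptions 1--6,
\[
R\le2\rho\eta^2B+\frac{\gamma^2}{N_m}\left[T^2\nu+\left(T^2+2(C+h)\ell\right)Z\right].
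\]
\end{lemma}

\begin{proof}
Fix $t$. Let $r=t-\tau_t$ and $q=\kappa\lfloor r/\kappa\rfloor$, so that $t-r\le T$ and $r-q\le h$. We have $\pi_i\le\rho/C$, and $x^r$ is the mean of the points $x_i^r$. Hence
\[
R_t\le\rho\E\|x^t-x^r\|^2+\frac\rho C\sum_i\E\|x_i^r-x^r\|^2
\le\rho\E\|x^t-x^r\|^2+\frac\rho C\sum_i\E\|x_i^r-x^q\|^2 .
\]
For the first term, \eqref{eq:avg}, Cauchy--Schwarz and \eqref{eq:mom} give
\begin{equation}\label{eq:stale}
\rho\E\|x^t-x^r\|^2\le\frac{\gamma^2T}{N_m}\sum_{j=r}^{t-1}(\nu+Z_j).
\end{equation}
For the second, let $\xi_i^j$ be $\mathbf 1_{\{i_j=i\}}u_j$ minus its conditional mean. Then $\sum_i\E\|\xi_i^j\|^2\le\E\|u_j\|^2$. No averaging takes place in steps $q,\dots,r-1$, so \eqref{eq:mom} gives
\[
x_i^r-x^q=\Big(x_i^q-x^q-\eta\sum_{j=q}^{r-1}\xi_i^j\Big)-\frac{\gamma}{N_i}\sum_{j=q}^{r-1}g_i^j .
\]
The $\xi_i^j$ are martingale differences, so they are orthogonal in mean square to one another and to $x_i^q-x^q$. Apply $\|y-z\|^2\le2\|y\|^2+2\|z\|^2$, then Cauchy--Schwarz to the last sum. Assumption 4, \eqref{eq:mom} and $\rho/(CN_i^2)\le\pi_i/N_m$ yield
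\begin{equation}\label{eq:drift}
\frac\rho C\sum_i\E\|x_i^r-x^q\|^2\le2\rho\eta^2\Delta^2+\frac{2\gamma^2}{N_m}\sum_{j=q}^{r-1}\left[C(\nu+Z_j)+h(2s^2+Z_j)\right].
\end{equation}
The terms of \eqref{eq:drift} that do not involve $Z_j$ total at most $2\rho\eta^2B$, because $Ch\nu+2h^2s^2\le C(h\sigma^2+4h^2s^2)$.

Finally, average over $t$. An index $j$ occurs in \eqref{eq:stale} for at most $T$ values of $t$. It occurs in \eqref{eq:drift} only if $\kappa>1$ and $j<t\le j+h+T$, hence for at most $\ell$ values of $t$. This gives the stated bound.
\end{proof}

\end{document}
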